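\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Transition matrices between Jordan frames and a sharp Birkhoff-type theorem in hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Jordan frames $\{c_i\}$ and $\{d_j\}$ in a hyperbolic system of degree $n\geq 2$ determine a transition matrix $[\ip{c_i}{d_j}]$, which is doubly stochastic by the work of Gowda, Jeong, and Shukla. We ask how far this conclusion can be strengthened. We show that every $n\times n$ doubly stochastic matrix whose entries are all at least $\frac{3}{4n}$ is a transition matrix in some hyperbolic system of degree $n$. We also show that, for all large $n$, this is false if $\frac34$ is replaced by any fixed smaller constant. Thus the largest homothetic copy of the Birkhoff polytope about its center that consists of transition matrices has ratio at least $\frac14$, and the ratio tends to $\frac14$. Transition matrices form a compact semigroup containing the unistochastic matrices, and some of them occur in no Euclidean Jordan algebra.
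\end{abstract}

\section{Introduction}

Let $p$ be a homogeneous polynomial of degree $n$ on a finite-dimensional real vector space $\V$. If $p(e)\neq0$ and $t\mapsto p(te-x)$ has only real roots for each $x\in\V$, then $(\V,p,e)$ is a \emph{hyperbolic system of degree $n$} \cite{Ga,BGLS}. The roots, listed in decreasing order, form the vector $\lambda(x)$, and $\|\lambda(x)\|^2$ is the quadratic form of a semi-inner product on $\V$ \cite{BGLS}. Following Gowda, Jeong, and Shukla \cite{GJS}, we call $c$ a \emph{primitive idempotent} if $\lambda(c)=(1,0,\ldots,0)^T$. A \emph{Jordan frame} is a finite set of primitive idempotents with sum $e$.

It is proved in \cite{GJS} that a Jordan frame is orthonormal, has $n$ elements, and satisfies an analog of Schur's majorization theorem. In connection with the latter, it is noted in \cite[Section 5]{GJS} that for Jordan frames $\{c_i\}$, $\{d_j\}$ and a doubly stochastic transformation $T$, the matrix $[\ip{c_i}{T(d_j)}]$ is doubly stochastic. If $T$ may vary, then every doubly stochastic matrix occurs, already with a single frame. Our subject is the case in which $T$ is the identity and the frames vary. We call
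\[ B=\big[\ip{c_i}{d_j}\big] \]
the \emph{transition matrix} of the two (ordered) frames. It is the matrix behind Schur's theorem: if $x=\sum_j\mu_jd_j$, then the diagonal of $x$ relative to $\{c_i\}$ is $B\mu$.

Let $\B_n$ be the Birkhoff polytope of $n\times n$ doubly stochastic matrices, and let $J_n=\frac1n\one\one^T$ be its center. Let $\T_n\subseteq\B_n$ be the set of transition matrices arising in hyperbolic systems of degree $n$, of any dimension. We want to know how much the inclusion $\T_n\subseteq\B_n$ can be improved.

To put this question in context, consider the algebra of complex Hermitian matrices. Its transition matrices are the \emph{unistochastic} matrices $[|U_{ij}|^2]$, with $U$ unitary. Bengtsson et al.\ \cite{BEKTZ} showed that these contain a neighborhood of $J_n$ in $\B_n$ when $n=3$, but contain none when $n=4$. The standard necessary conditions for unistochasticity are the bracelet inequalities; see \cite{RKPZ}, where it is also noted that the unistochastic matrices of order four are not closed under multiplication. Nechita, Ouyang, and Szczepanek \cite{NOS} obtain a dense subset of $\B_n$ by using projections of large rank, which are no longer primitive. Stable polynomials attached to $3\times3$ doubly stochastic matrices appear in Ercan's study of functional inequalities for matroids \cite[Section 14]{Er}. The stable examples there come from two orthonormal bases in rank three, but need not be determinantal in higher rank.

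We assume throughout that $n\geq2$, and we prove the following.
\begin{itemize}
\item Every matrix in $\B_n$ with all entries at least $\frac{3}{4n}$ belongs to $\T_n$ (Theorem \ref{main}). Equivalently, $\frac14\B_n+\frac34J_n\subseteq\T_n$.
\item For each $\gamma<\frac34$ and all sufficiently large $n$, some matrix in $\B_n$ with all entries at least $\frac\gamma n$ does not belong to $\T_n$ (Theorem \ref{sharp}).
\item The set $\T_n$ is a compact semigroup, star-shaped about $J_n$ (Theorem \ref{semigroup}).
\item A certain matrix in $\T_{12}$ is not a transition matrix in any Euclidean Jordan algebra (Example \ref{spin}).
\end{itemize}
So no condition valid for all pairs of Jordan frames can exclude a point of the quarter-size Birkhoff polytope, while for large $n$ such conditions cut into every copy of a fixed larger ratio. On both sides the number $4$ comes from the spectral radius $2\sqrt{d-1}$ of the $d$-regular tree. The construction uses it as in the theorem of Heilmann and Lieb \cite{HL}, and the obstruction uses it as in the Alon--Boppana bound \cite{Ni}.

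\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$ and $x^S=\prod_{i\in S}x_i$. The trace $\tr(x)$ of an element of a hyperbolic system is the sum of its eigenvalues. We use the following consequence of the Lax conjecture \cite{LPR}; see \cite[Proposition 2.3 and the proof of Theorem 2.6]{GJS}.

\begin{proposition}\label{lax}
For $u,v$ in a hyperbolic system $(\V,p,e)$ of degree $n$, there are real symmetric $n\times n$ matrices $X,Y$ such that
\[ p(te+ru+sv)=p(e)\det(tI+rX+sY)\quad\text{for all }t,r,s. \]
Moreover, $\ip uv=\trace(XY)$.
\end{proposition}

A nonzero real polynomial is \emph{stable} if it has no zero with all coordinates in the open upper half-plane $\Omega$. It is \emph{multiaffine} if it has degree at most one in each variable. The \emph{polarization} of order $n$ in a variable $\xi$ of degree at most $n$ replaces $\xi^k$ by $\binom nk^{-1}E_k(\xi_1,\ldots,\xi_n)$, where $E_k$ is the elementary symmetric polynomial. It carries the translation $\xi\mapsto\xi+\theta$ to the simultaneous translation of all the $\xi_l$.

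\begin{proposition}\label{facts}
The following statements hold.
\begin{itemize}
\item[$(a)$] \textup{\cite{BB,Wa}} Each of these operations takes stable polynomials to stable polynomials or to zero: multiplication, giving a variable a real value, $\partial_k$, $\partial_k+\partial_l$, polarization, passing to a limit in bounded degree, and $f\mapsto z_kf|_{z_k\to-1/z_k}$ when $f$ is affine in $z_k$.
\item[$(b)$] \textup{\cite[Theorem 6.1]{COSW}} The nonzero coefficients of a homogeneous stable polynomial have the same sign.
\item[$(c)$] \textup{\cite[Theorem 5.6]{Br}} A multiaffine stable polynomial $f$ satisfies $\partial_kf\,\partial_lf-f\,\partial_k\partial_lf\geq0$ at all real points.
\end{itemize}
\end{proposition}

The next operation is the usual apolarity pairing of the theory of stable polynomials \cite{BB}.

\begin{proposition}\label{contraction}
Let $f(z,\xi_1,\ldots,\xi_n,\eta_1,\ldots,\eta_n)$ be stable and affine in each $\xi_k$ and $\eta_k$. Then
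\[ f^\flat(z):=\prod_{k=1}^n(\partial_{\xi_k}+\partial_{\eta_k})f\,\Big|_{\xi=\eta=0} \]
is stable or zero. It is unchanged if $f$ is replaced by $f(z,\xi+\theta\one,\eta-\theta\one)$ with $\theta\in\R$.
\end{proposition}

\begin{proof}
The first assertion is contained in Proposition \ref{facts}$(a)$. For the second, note that
\[ (\partial_{\xi_k}+\partial_{\eta_k})(a+b\xi_k+c\eta_k+d\xi_k\eta_k)=b+c+d(\xi_k+\eta_k). \]
Hence the derivative defining $f^\flat$ depends on $\xi$ and $\eta$ only through $\xi+\eta$.
\end{proof}

\section{Pairs of Jordan frames and frame polynomials}

We first encode a pair of Jordan frames in one polynomial.

\begin{definition}
A \emph{frame polynomial} of order $n$ is a multiaffine stable polynomial $P(x,y)$ on $\R^n\times\R^n$, homogeneous of degree $n$, such that $P(\one,0)=1$ and
\begin{equation}\label{shift}
P(x+\theta\one,y-\theta\one)=P(x,y)\quad(\forall\,\theta\in\R).
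\end{equation}
We write
\begin{equation}\label{kernel}
P(x,y)=\sum_{S,T\subseteq[n],\ |S|=|T|}K(S,T)\,x^{[n]\setminus S}y^T
\end{equation}
and let $B(P)$ be the matrix with entries $K(\{i\},\{j\})$.
\end{definition}

By \eqref{shift}, $P(x,\theta\one)=\prod_i(x_i+\theta)$ and $P(\theta\one,y)=\prod_j(y_j+\theta)$. Comparing coefficients and using Proposition \ref{facts}$(b)$, we get
\begin{equation}\label{stoch}
K(S,T)\geq0,\qquad \sum_TK(S,T)=1,\qquad\sum_SK(S,T)=1.
\end{equation}
In particular, $B(P)$ is doubly stochastic.

\begin{proposition}\label{dictionary}
A matrix lies in $\T_n$ if and only if it equals $B(P)$ for a frame polynomial $P$ of order $n$. In this case it is a transition matrix in a hyperbolic system of degree $n$ and dimension $2n-1$.
\end{proposition}

\begin{proof}
Given Jordan frames $\{c_i\}$ and $\{d_j\}$, put
\[ P(x,y)=p\Big(\sum_i x_ic_i+\sum_jy_jd_j\Big)\Big/p(e). \]
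By Proposition \ref{lax}, $p$ is affine along every line parallel to a primitive idempotent, because the corresponding matrix has rank one. So $P$ is multiaffine. The same proposition shows that $p(u+\sqrt{-1}\,v)\neq0$ when $\lambda(v)>0$. A combination of the $c_i$ and $d_j$ with positive coefficients is the sum of a positive multiple of $e$ and an element of the convex cone $\{\lambda\geq0\}$. So $P$ is stable. Both frames have sum $e$, which gives \eqref{shift} and $P(\one,0)=1$.

The coefficient of $rs$ in $\det(I+rX+sY)$ is $\trace X\trace Y-\trace(XY)$. Therefore
\[ 1-\ip{c_i}{d_j}=\partial_{x_i}\partial_{y_j}P(\one,0)=\sum_{k\neq i}B(P)_{kj}=1-B(P)_{ij}. \]

Conversely, a frame polynomial $P$ descends to $\V=\R^{2n}/\R(\one,-\one)$. Let $e$ be the class of $\frac12(\one,\one)$, which is also the class of $(\one,0)$ and of $(0,\one)$. Stability makes $P$ hyperbolic in the direction $e$. Since $P(x,0)=x^{[n]}$ and $P(0,y)=y^{[n]}$, the classes of the first $n$ and of the last $n$ coordinate vectors are Jordan frames. By the first part, their transition matrix is $B(P)$.
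\end{proof}

\begin{theorem}\label{semigroup}
The set $\T_n$ is compact, closed under multiplication, and star-shaped about $J_n$.
\end{theorem}

\begin{proof}
Compactness follows from \eqref{stoch} and Proposition \ref{facts}$(a)$.

Let $P_1,P_2$ be frame polynomials with coefficients $K_1,K_2$. Put $P=f^\flat$, where $f=P_1(x,\eta)P_2(\xi,y)$. The coefficients of $P$ are $\sum_UK_1(S,U)K_2(U,T)$, so $P(\one,0)=1$ and $P$ is stable. Also
\[ P_1(x+\theta\one,\eta)P_2(\xi,y-\theta\one)=P_1(x,\eta+\theta\one)P_2(\xi-\theta\one,y), \]
so Proposition \ref{contraction} gives \eqref{shift}. Thus $P$ is a frame polynomial, and $B(P)=B(P_1)B(P_2)$.

For the last assertion we argue as in \cite[Theorem 14]{RKPZ}. Let $\Pi_{ij}$ be the matrix of a transposition. For $s\geq0$, the matrix $\exp(s(\Pi_{ij}-I))$ is unistochastic, so it lies in $\T_n$. Since $J_n-I=\frac1n\sum_{i<j}(\Pi_{ij}-I)$, the Lie product formula puts $\exp(s(J_n-I))=e^{-s}I+(1-e^{-s})J_n$ in $\T_n$. Multiply by $B\in\T_n$ and let $s$ range over $[0,\infty]$.
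\end{proof}

The following example, which is not needed later, shows that Euclidean Jordan algebras do not account for all transition matrices.

\begin{example}\label{spin}
For $m\geq7$, consider the matrix of order $2m-2$
\[ B=\begin{bmatrix}\frac{2}{m(m-1)}(\one\one^T-I_m)&\frac1m\one\one^T\\[1ex] \frac1m\one\one^T&0_{m-2}\end{bmatrix}. \]

Suppose $B$ were a transition matrix in a Euclidean Jordan algebra. Its support is connected, so the algebra is simple. The rank exceeds three, so $B_{ij}=|U_{ij}|^2$ for a quaternionic unitary matrix $U$ \cite[Chapter V]{FK}. The zero block forces the upper left $m\times m$ block of $U$ to have rank at most two. Write its entries as $g_ih_j$, with rows $g_i$ and columns $h_j$ of length two. Then $B_{ij}=\operatorname{Re}\trace(g_i^*g_i\,h_jh_j^*)$ for $i,j\leq m$. The $2\times2$ quaternionic Hermitian matrices form a real space of dimension six, whereas $\one\one^T-I_m$ has rank $m\geq7$. This is a contradiction.

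We now show that $B\in\T_{2m-2}$. Let $u_1,\ldots,u_m\in\R^{m-1}$ be unit vectors forming a regular simplex. Take a Clifford system, that is, a linear map $\Gamma$ from $\R^{m-1}$ to traceless real symmetric matrices of some order $2N$ with $\Gamma(u)^2=\|u\|^2I$. For $z=z_0I+\Gamma(z')$ with complex coefficients, put $\delta(z)=z_0^2-z'^Tz'$ and $\tau(z)=2z_0$. Then $\det z=\delta(z)^N$ and $z^{-1}=(z_0I-\Gamma(z'))/\delta(z)$. Let
\[ C_i^\pm=\frac{I\pm\Gamma(u_i)}m,\qquad a=\sum_{i=1}^m\frac{C_i^+}{x_i+\eta},\qquad b=\sum_{j=1}^m\frac{C_j^-}{y_j+\xi}, \]
and
\[ G=\prod_i(x_i+\eta)\prod_j(y_j+\xi)\cdot\delta(a)\,\delta(b)\,\delta\big(a^{-1}-\eta I+b^{-1}-\xi I\big). \]
The last three factors multiply to
\[ \delta(a+b)-(\xi+\eta)\big(\tau(a)\delta(b)+\tau(b)\delta(a)\big)+(\xi+\eta)^2\delta(a)\delta(b). \]
Since $\delta(C_i^\pm)=0$, it follows that $G$ is a homogeneous polynomial of degree $2m-2$, multiaffine in $(x,y)$. It is unchanged when $\theta$ is added to the $x_i$ and $\xi$ and subtracted from the $y_j$ and $\eta$.

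The $C_i^+$ are positive semidefinite with sum $I$. Hence $a=L^T(X+\eta I)^{-1}L$, where $L$ is real, $L^TL=I$, and $X$ is diagonal with entries among the $x_i$. So $a^{-1}-\eta I$ is the Schur complement of $X+\eta(I-LL^T)$ onto the range of $L$. It has positive definite imaginary part when the $x_i$ and $\eta$ lie in $\Omega$, and it stays bounded as $\eta\to\infty$. The same applies to $b^{-1}-\xi I$. Thus $G$ is stable and has degree at most $m-2$ in each of $\xi,\eta$. To first order in $(y,\eta)$,
\[ \frac{G}{\xi^{m-2}x^{[m]}}=1+\sum_{i,j}\frac{2(1-u_i^Tu_j)}{m^2}\,\frac{y_j}{x_i}+\frac{m-2}m\Big(\sum_j\frac{y_j}\xi+\sum_i\frac\eta{x_i}\Big)+\cdots. \]
Polarize $\xi$ into $x_{m+1},\ldots,x_{2m-2}$ and $\eta$ into $y_{m+1},\ldots,y_{2m-2}$. The result is a frame polynomial $P$. As $u_i^Tu_j=-1/(m-1)$ for $i\neq j$, we have $B(P)=B$.
\end{example}

\section{Realizing doubly stochastic matrices}

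In this section we build a continuous map $\Phi:\B_n\to\T_n$, estimate it on the boundary of $\B_n$, and apply a fixed point argument.

Fix $A\in\B_n$ and put $W=\frac14A$. A \emph{matching} $M$ is a set of positions $(i,j)$, called edges, in distinct rows and distinct columns. We write $S(M)$ and $T(M)$ for its sets of rows and columns, and $w(M)=\prod_{(i,j)\in M}W_{ij}$. With two further scalar variables $\xi,\eta$, define
\begin{equation}\label{F}
F=\sum_Mw(M)\prod_{i\in S(M)}(\xi-x_i)\prod_{i\notin S(M)}(x_i+\eta)\prod_{j\in T(M)}(y_j-\eta)\prod_{j\notin T(M)}(y_j+\xi).
\end{equation}

The motivation is as follows. The matching sums imitate the squared minors of a contraction, and \eqref{F} imitates its Halmos unitary dilation \cite{Ha}, with $\xi$ and $\eta$ attached to the added coordinates. We shall then join the added outputs to the added inputs and average, in the spirit of finite free convolution \cite{MSS}. The proofs do not rely on this interpretation. The first one adapts the induction of Heilmann and Lieb \cite{HL} to a pair of discs.

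\begin{proposition}\label{Fstable}
The polynomial $F(x,y,\xi,\eta)$ is stable.
\end{proposition}

\begin{proof}
Let all variables lie in $\Omega$, and put
\[ \varphi(z)=\frac{z-\xi}{z+\eta},\qquad\psi(z)=\frac{z-\eta}{z+\xi}=\frac1{\varphi(-z)},\qquad a_i=\varphi(x_i),\qquad b_j=\psi(y_j). \]
The sets $D_1=\varphi(\Omega)$ and $D_2=\psi(\Omega)$ are bounded open discs containing $0$. On the Riemann sphere, $z\mapsto1/z$ maps $D_1$ onto the complement of $\overline{D_2}$, and $D_2$ onto the complement of $\overline{D_1}$.

For a set $G$ of rows and columns, let
\[ g_G=\sum_M(-1)^{|M|}w(M)\,a^{S(M)}b^{T(M)}, \]
the sum being over matchings that use only rows and columns of $G$. When $G$ contains all rows and columns, $F=g_G\prod_i(x_i+\eta)\prod_j(y_j+\xi)$. So it suffices to prove, by induction on $|G|$, that $g_G\neq0$ and that
\[ \frac{a_i\,g_{G-i}}{g_G}\in2D_1,\qquad\frac{b_j\,g_{G-j}}{g_G}\in2D_2 \]
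for all rows $i$ and columns $j$ of $G$.

We have $g_\emptyset=1$. Let $i$ be a row of $G$; the case of a column is symmetric. Expanding at $i$ gives
\[ g_G=g_{G-i}\Big(1-\frac{a_ib'}2\Big),\qquad b'=\sum_{j\in G}A_{ij}\,\frac{b_j\,g_{G-i-j}}{2g_{G-i}}. \]
By the induction hypothesis, $b'$ is a convex combination of $0$ and other points of $D_2$. So $b'\in D_2$. If $a_i=0$, the assertions are clear. Otherwise let $z=2/a_i-b'$. The midpoint of $z$ and $b'$ is $1/a_i\notin\overline{D_2}$, so $z\notin\overline{D_2}$. Hence $z\neq0$, $g_G=g_{G-i}a_iz/2\neq0$, and $a_ig_{G-i}/g_G=2/z\in2D_1$.
\end{proof}

Put $\omega_k=\binom nk^{-1}$. Let $\ell$ be the linear functional on polynomials in $\xi,\eta$ that sends $\xi^{n-k}\eta^k$ to $\omega_k$ for $0\leq k\leq n$ and sends every other monomial to zero. Define
\begin{equation}\label{PA}
Z=\sum_Mw(M)\,\omega_{|M|}\geq1,\qquad P_A(x,y)=\frac{\ell(F)}Z,\qquad\Phi(A)=B(P_A).
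\end{equation}

\begin{proposition}\label{Phi}
The polynomial $P_A$ is a frame polynomial. Hence $\Phi$ is a continuous map from $\B_n$ to $\T_n$.
\end{proposition}

\begin{proof}
The polynomial $F$ is homogeneous of degree $2n$, is multiaffine in $(x,y)$, and has degree at most $n$ in each of $\xi,\eta$. So $\ell(F)$ is multiaffine and homogeneous of degree $n$. The coefficient of $x^{[n]}$ in $F$ at $y=0$ is $\sum_Mw(M)\xi^{n-|M|}\eta^{|M|}$. Thus $P_A(\one,0)=1$.

Let $f$ be the polarization of $F$ of order $n$ in both $\xi$ and $\eta$. Checking on monomials, we find $\ell(F)=f^\flat$. So $P_A$ is stable. Each factor in \eqref{F} shows that
\[ F(x+\theta\one,y-\theta\one,\xi,\eta)=F(x,y,\xi-\theta,\eta+\theta), \]
and \eqref{shift} follows from Proposition \ref{contraction}. Finally, $\Phi$ is a rational map whose denominator $Z$ does not vanish on $\B_n$.
\end{proof}

The next estimate is what gives the constant $\frac34$ for every $n$, with no error term.

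\begin{theorem}\label{boundary}
\textup{(Boundary estimate)} If $A\in\B_n$ and $A_{ij}=0$, then $\Phi(A)_{ij}\leq\frac3{4n}$.
\end{theorem}

\begin{proof}
Put $m=n-1$. For $0\leq k\leq m$, let $\M_k$ be the set of matchings of size $k$ that avoid row $i$ and column $j$. Given $M\in\M_k$, call a row $i'\neq i$ or a column $j'\neq j$ \emph{free} if $M$ does not use it. Call an edge free if its row and column are free. Define
\[ r(M)=\sum_{j'\text{ free}}W_{ij'},\qquad s(M)=\sum_{i'\text{ free}}W_{i'j},\qquad\bar r=\tfrac14-r,\qquad\bar s=\tfrac14-s. \]
All four lie in $[0,\frac14]$. Since $W_{ij}=0$, we have $\bar r(M)=\sum_{(i',j')\in M}W_{ij'}$, and similarly for $\bar s$. For a function $f$ on $\M_k$, write
\[ [f]_k=\binom mk^{-1}\sum_{M\in\M_k}w(M)f(M). \]
Set
\[ \alpha_k=[1]_k,\qquad\rho_k=[r+s]_k,\qquad\beta_k=[\bar r+\bar s]_k,\qquad h_k=\frac{\rho_k}{m-k}\quad(k<m). \]
Note that $\beta_0=\rho_m=0$ and $\beta_k+\rho_k=\alpha_k/2$.

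\smallskip
\emph{Step 1: a formula for $\Phi(A)_{ij}$.} Extract the coefficient of $x^{[n]\setminus\{i\}}y_j$ from \eqref{F} and apply $\ell$. A matching of size $k$ contributes its weight times
\begin{itemize}
\item $\omega_{k+1}$, if it uses neither row $i$ nor column $j$;
\item $-\omega_k$, if it uses exactly one of them;
\item $\omega_{k-1}$, if it uses both.
\end{itemize}
As $W_{ij}=0$, each matching of nonzero weight comes from a unique member of some $\M_k$ by adding at most one edge in row $i$ and at most one edge in column $j$. Therefore
\begin{align*}
Z\,\Phi(A)_{ij}&=\sum_k\sum_{M\in\M_k}w(M)\,\omega_{k+1}(1-r)(1-s),\\
Z&\geq\sum_k\sum_{M\in\M_k}w(M)\big(\omega_k+(r+s)\,\omega_{k+1}\big).
\end{align*}
We have $\binom mk\omega_{k+1}=\frac{k+1}n$ and $\binom mk\omega_k=\frac{n-k}n$. Also $\bar r\bar s\leq\frac18(\bar r+\bar s)$, so
\[ (1-r)(1-s)=(\tfrac34+\bar r)(\tfrac34+\bar s)\leq\tfrac9{16}+\tfrac78(\bar r+\bar s). \]
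Hence $\Delta:=\frac34Z-nZ\,\Phi(A)_{ij}$ satisfies
\begin{equation}\label{Delta}
\Delta\geq\sum_{k=0}^m\left[\frac34\Big(\frac{k+1}4-k\Big)\alpha_k-\frac{3k}{4n}\alpha_k+\frac{3(k+1)}{4n}\rho_k-\frac78(k+1)\beta_k\right].
\end{equation}
We must show that $\Delta\geq0$.

\smallskip
\emph{Step 2: three recurrences.} We claim that
\begin{equation}\label{rec}
\alpha_{k+1}\leq\frac{\alpha_k}4-\frac{h_k}2,\qquad\beta_{k+1}\leq\frac{(k+1)h_k}4,\qquad h_{k+1}\leq\frac{h_k}4,
\end{equation}
the first two for $k<m$ and the third for $k<m-1$. Counting matchings with a marked edge gives, for any function $\phi$,
\[ \Big[\sum_{\epsilon\in M}\phi(M-\epsilon,\epsilon)\Big]_{k+1}=\frac{k+1}{m-k}\Big[\sum_{\epsilon\text{ free}}W_\epsilon\,\phi(M,\epsilon)\Big]_k. \]

First take $\phi=1$. The $m-k$ free rows have total weight $\frac{m-k}4$, of which $s$ lies in column $j$. So the free edges have total weight at most $\frac{m-k}4-s$. Likewise it is at most $\frac{m-k}4-r$. The average of these two bounds gives the first inequality.

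Next take $\phi(M,(i',j'))=W_{ij'}$. The left side is $[\bar r]_{k+1}$, and the inner sum on the right is at most $r/4$. Adding the analogous bound for $\bar s$ gives the second inequality.

Finally take $\phi(M,\epsilon)=r(M+\epsilon)$. The left side is $(k+1)[r]_{k+1}$. The inner sum on the right is the sum, over free columns $j'$, of $W_{ij'}$ times the weight of the free edges outside column $j'$. It is thus at most $r(m-k-1)/4$. Adding the analogous bound for $s$ gives the third inequality.

\smallskip
\emph{Step 3: summation.} By \eqref{rec} and the identity $\alpha_k/2=\beta_k+\rho_k$,
\begin{align*}
\sum_{k=0}^m\Big(\frac{k+1}4-k\Big)\alpha_k&\geq\sum_{k<m}(k+1)\Big(\frac{\alpha_k}4-\alpha_{k+1}\Big)\geq\frac12\sum_{k<m}(k+1)h_k,\\
\sum_{k=0}^mk\alpha_k&=\sum_{k<m}(k+1)\alpha_{k+1}\leq\frac12\sum_{k<m}(k+1)(\beta_k+\rho_k-h_k),\\
\sum_{k=0}^m(k+1)\beta_k&\leq\frac14\sum_{k<m}(k+1)(k+2)h_k.
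\end{align*}
Substitute these in \eqref{Delta} and use $\rho_k+h_k=(n-k)h_k$. This yields
\begin{align*}
32\Delta&\geq\sum_{k<m}(k+1)h_k\left[12+\frac{12(n-k)}n-\Big(7+\frac3n\Big)(k+2)\right]\\
&=\sum_{k<m}(k+1)h_k\left[10-\frac6n-\Big(7+\frac{15}n\Big)k\right].
\end{align*}
If $n=2$, the only term is $7h_0\geq0$. If $n\geq3$, the last bracket is at least $8-12k$, which is negative for $k\geq1$. Since $0\leq h_k\leq4^{-k}h_0$,
\[ 32\Delta\geq h_0\sum_{k=0}^\infty(k+1)(8-12k)4^{-k}=h_0\Big(8\cdot\frac{16}9-12\cdot\frac{32}{27}\Big)=0. \qedhere \]
\end{proof}

\begin{theorem}\label{main}
\textup{(A Birkhoff-type theorem for Jordan frames)} Let $n\geq2$, and let $C\in\B_n$ have all entries at least $\frac3{4n}$. Then there is a hyperbolic system of degree $n$ and dimension $2n-1$ with Jordan frames $\{c_i\}$ and $\{d_j\}$ such that $\ip{c_i}{d_j}=C_{ij}$ for all $i,j$.
\end{theorem}

\begin{proof}
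Let $\pi$ be the nearest-point projection onto $\B_n$ in the Frobenius norm. By Brouwer's theorem, the map $A\mapsto\pi(A+C-\Phi(A))$ has a fixed point $A\in\B_n$. Put $E=C-\Phi(A)$. The fixed point property says that
\[ \trace\big(E^T(A'-A)\big)\leq0\quad(\forall\,A'\in\B_n). \]
The row and column sums of $E$ vanish. By Theorem \ref{boundary}, $E_{ij}\geq0$ whenever $A_{ij}=0$. So $A'=A+\varepsilon E$ lies in $\B_n$ for small $\varepsilon>0$, and this choice gives $E=0$. Hence $C=B(P_A)$, and Proposition \ref{dictionary} applies.
\end{proof}

In particular, $\T_n$ is a neighborhood of $J_n$ in $\B_n$ for every $n$. Recall that this fails for the unistochastic matrices of order four.

\section{Optimality of the constant}

Every submatrix of a unitary matrix is a contraction. In a general hyperbolic system there is no unitary matrix to work with, but we show that the same constraint holds for submatrices supported on a forest. The reason is that on a forest a stable polynomial is determined by its leading coefficients.

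\begin{proposition}\label{forest}
Let $Q(z)=\sum_{U\subseteq V}q_Uz^{V\setminus U}$ be stable, where $V$ is a finite set. Suppose that $q_\emptyset=1$, $q_{\{u\}}=0$, and $q_{\{u,v\}}=-H_{uv}^2$ for $u\neq v$, where $H$ is a real symmetric matrix with zero diagonal whose graph is a forest. Then $Q(z)=\det(\diag(z)-H)$.
\end{proposition}

\begin{proof}
For $U\subseteq V$, let $\mu_U$ be the principal minor of $\diag(z)-H$ indexed by $U$. We use induction on $|V|$, the case $|V|\leq2$ being the hypothesis.

Let $|V|\geq3$. Each $\partial_vQ$ satisfies the hypotheses on $V-v$, so it equals $\mu_{V-v}=\partial_v\mu_V$. Thus $Q=\mu_V+\kappa$ for a constant $\kappa$. Choose distinct vertices $u,v$ such that $u$ has no neighbor other than possibly $v$. With $\mu'=\mu_{V-u-v}$, we have $Q=z_u\mu_{V-u}-H_{uv}^2\mu'+\kappa$. By Proposition \ref{facts}$(c)$,
\[ 0\leq\partial_uQ\,\partial_vQ-Q\,\partial_u\partial_vQ=(H_{uv}^2\mu'-\kappa)\mu' \]
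at all real points. The polynomial $\mu'$ is multiaffine and nonconstant, so it takes every real value. This forces $\kappa=0$.
\end{proof}

\begin{theorem}\label{corner}
Let $W$ be a nonnegative $a\times b$ matrix whose bipartite graph is a forest. Suppose $W$ is the limit of the upper left $a\times b$ corners of a sequence of transition matrices, of arbitrary orders. Then the matrix $[\sqrt{W_{ij}}]$ has operator norm at most one.
\end{theorem}

\begin{proof}
Let $P$ be a frame polynomial of order $n\geq a,b$, written as in \eqref{kernel}. Put $P_0=\partial_{x_{a+1}}\cdots\partial_{x_n}P$ and
\begin{align*}
Q_P(u,v)&=v^{[b]}\,P_0\big(u,(-1/v_1,\ldots,-1/v_b,0,\ldots,0)\big)\\
&=\sum_{S\subseteq[a],\ T\subseteq[b],\ |S|=|T|}(-1)^{|S|}K(S,T)\,u^{[a]\setminus S}v^{[b]\setminus T}.
\end{align*}
This is a stable polynomial in $a+b$ variables. By \eqref{stoch}, its coefficients lie in $[-1,1]$.

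The polynomial $P_0$ inherits the invariance \eqref{shift}. Its coefficients are nonnegative, and $x^{[a]}$ has coefficient one. For $s>1$, evaluate at $u_i=v_j=s$ and apply \eqref{shift} with $\theta=-1/s$. All $x$-arguments become $s-1/s$ and all $y$-arguments become nonnegative. Hence
\begin{equation}\label{positive}
Q_P(s\one,s\one)\geq s^b(s-1/s)^a>0\quad(s>1).
\end{equation}

Now choose a frame polynomial for each matrix in the given sequence. Along a subsequence, the polynomials $Q_P$ converge to a stable polynomial $Q$ that still satisfies \eqref{positive}. Proposition \ref{forest} applies to $Q$ with
\[ H=\begin{bmatrix}0&R\\R^T&0\end{bmatrix},\qquad R=\big[\sqrt{W_{ij}}\big]. \]
So $\det(sI-H)>0$ for all $s>1$. The largest eigenvalue of $H$ is $\|R\|$, and therefore $\|R\|\leq1$.
\end{proof}

Let $t_n$ be the largest $t\in[0,1]$ such that $t\B_n+(1-t)J_n\subseteq\T_n$. It exists by Theorem \ref{semigroup}.

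\begin{theorem}\label{sharp}
\textup{(Sharpness)} Let $0\leq\gamma<\frac34$. For all sufficiently large $n$, there is a matrix in $\B_n$ with all entries at least $\gamma/n$ that is not a transition matrix in any hyperbolic system. Consequently,
\[ t_n\geq\frac14\quad\text{for all }n\geq2,\qquad\text{and}\qquad\lim_{n\to\infty}t_n=\frac14. \]
\end{theorem}

\begin{proof}
Put $t=1-\gamma>\frac14$. Choose integers $d\geq2$ and $h\geq1$ such that
\begin{equation}\label{choice}
4t\,\frac{d-1}d\cos^2\frac\pi{h+2}>1.
\end{equation}
Consider the rooted tree of depth $h$ in which every vertex above the last level has $d-1$ children. Let $N$ be its $a\times b$ biadjacency matrix. On vectors that are constant on levels, the adjacency operator acts, in the natural orthonormal basis, as $\sqrt{d-1}$ times that of a path with $h+1$ vertices. Hence $\|N\|\geq2\sqrt{d-1}\cos\frac\pi{h+2}$.

All degrees in the tree are at most $d$. So for $n\geq a+b$, the matrix
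\[ A_n=\frac1d\begin{bmatrix}N&\diag(d\one-N\one)\\ \diag(d\one-N^T\one)&N^T\end{bmatrix}\oplus I_{n-a-b} \]
is doubly stochastic. The entries of $C_n=tA_n+(1-t)J_n$ are at least $\gamma/n$, and the upper left $a\times b$ corner of $C_n$ tends to $\frac tdN$. If $C_n\in\T_n$ for infinitely many $n$, then Theorem \ref{corner} gives $\frac td\|N\|^2\leq1$. This contradicts \eqref{choice}.

Thus $C_n\notin\T_n$ for all large $n$. As $\T_n$ is star-shaped about $J_n$, we get $t_n<t$ for these $n$. The bound $t_n\geq\frac14$ is Theorem \ref{main}.
\end{proof}

\begin{remark}
The bracelet inequalities do not detect this obstruction. They require that, for any two rows $i\neq k$ of $C$, none of the numbers $\sqrt{C_{ij}C_{kj}}$ exceed the sum of the others, and likewise for columns. Let $C=tA+(1-t)J_n$ with $A\in\B_n$, $t\leq\frac12$, and $n\geq4$. Then each of these numbers lies between $\frac{1-t}n$ and $\frac t2+\frac{1-t}n$, so the inequalities hold. Hence, for $\frac14<t\leq\frac12$ and large $n$, the matrices $C_n$ above satisfy all the bracelet inequalities and yet lie outside $\T_n$.
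\end{remark}

Our sharpness statement is asymptotic, and the compactness argument in Theorem \ref{corner} gives no rate. We leave the following questions open.

\medskip
\noindent\textbf{Problem:} How fast does $t_n$ tend to $\frac14$? For large $n$, does Theorem \ref{main} remain true if the hyperbolic system is required to come from a Euclidean Jordan algebra?

\end{document}
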